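# Achieving a Plant Language Exactly over Delayed Channels: Decidable and Undecidable Cases for Distributed Timed Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed supervisors of a timed discrete-event system (DES) that communicate over FIFO channels with bounded delays and possible losses. Hou and Li require every legal plant string to be generated under every behavior of the channels. We ask when the plant language alone can be achieved: no illegal string may occur, and each legal string must occur under some behavior of the channels. Suppose that each supervisor observes the events it controls, and that pre-emption of the clock is either unnecessary or assigned to one supervisor. We then give necessary and sufficient conditions, construct a most permissive solution, and show that the problem is EXPSPACE-complete in the size of the communication automaton. If either assumption is dropped, the problem is undecidable for supervisors with unrestricted memory. This holds for two subsystems, lossless channels, and any fixed positive delay bound. In the first undecidable case there is only one channel, and the only decision is whether to enable a single event.

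## I. Introduction

The basic problem of supervisory control is to make the closed-loop language equal to a given specification. Under partial observation, it is settled by controllability and observability [1]. For several supervisors with conjunctive decisions, observability is replaced by coobservability [2]. These conditions are decidable for regular languages. Timed DESs add a clock event $tick$, which can be pre-empted by enforceable events [3].

Hou and Li [4] considered timed subsystems whose supervisors exchange events over delayed and lossy channels. Their communication automaton $\tilde G$ describes the plant together with the channels, and a projection $\psi$ recovers the plant string from a run of $\tilde G$. Their control problem requires the closed loop to contain exactly the legal *runs*. Thus a legal event must be enabled however late the messages are.

The specification, however, concerns only plant strings. This raises the question studied here: **when can the specification be achieved after applying $\psi$?** A supervisor may now enable an event only when the messages arrive at favorable times. It may also use different arrival times to select different legal behaviors.

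The closest earlier existence result is that of Lin [5], for an untimed plant with one networked supervisor. There, an event can follow a string if some possible observation of that string enables it. The observations used for successive events need not belong to one run of the channel. The closed-loop language obtained by projecting actual runs appears in [6], where it is used for state estimation and safe control. Safe synthesis over bounded-delay channels is also treated in [7], [8], and control under nondeterministic observations in [9], [10]. It is known that supervisors with an internal source of nondeterminism can achieve more languages [11]. Our supervisors are deterministic, and the channels supply only a limited amount of nondeterminism.

Undecidability is known for decentralized control with responsiveness or bisimilarity requirements [12], [13]. Recently, Yin [14] proved that exact decentralized control is undecidable when two local decisions are fused by exclusive-or, in contrast to the conjunctive case. Our reductions use an idea found in [14] and, earlier, in the consensus games of Berwanger and van den Bogaard [15]: a forced decision propagates along a chain of confusable strings. Here the links of the chain are produced by message delays.

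This paper makes three contributions.

1. We solve the plant-level problem, for any number of supervisors, when controllable events are locally observable and pre-emption is unnecessary or assigned to one supervisor. It is EXPSPACE-complete in the size of $\tilde G$. By comparison, the usual product constructions test the conditions of [4] in time polynomial in that size, for a fixed number of supervisors.
2. We prove that one unobservable controllable event makes the problem undecidable. Unlike in [12]–[15], only one agent makes decisions.
3. We prove that the problem is undecidable when two supervisors may pre-empt $tick$, even if each observes its whole subsystem. Unlike in [14], the fusion rule is the standard conjunctive one.

Section II recalls the model, and Section III formulates the problem. Section IV presents the results and an example. Section V concludes, and the proofs are in the Appendix.

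## II. Preliminaries

We use the model of [4]. The plant is $G=G_1\|\cdots\|G_n$. Each $G_i$ is a finite deterministic automaton over $\tilde\Sigma_i=\Sigma_i\cup\{tick\}$, and the sets $\Sigma_i$ are pairwise disjoint. The set of enforceable events is $\Sigma_{for}$. Every cycle of $G$ contains $tick$, and at every reachable state either $tick$ or an enforceable event is active. *Slot* $t$ of a string is the part between its $t$th and $(t+1)$th ticks, starting with slot $0$.

The specification is an automaton $H$ obtained from $G$ by deleting states. Strings in $\mathcal L(H)$ are *legal*. Supervisor $i$ controls $\tilde\Sigma_{c,i}\subseteq\tilde\Sigma_i$ and observes $\tilde\Sigma_{o,i}\subseteq\tilde\Sigma_i$. Both sets contain $tick$.

A channel $\mathbf{CH}_{ij}$ from $i$ to $j$ is a FIFO queue with a delay bound $N_{ij}$. It carries the events in a set $\Sigma_{ij}\subseteq\tilde\Sigma_{o,i}\setminus\{tick\}$ and evolves as follows.

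- An occurrence of $\sigma\in\Sigma_{ij}$ appends $\sigma$ with age $0$.
- The channel event $f_{ij}(\sigma)$ delivers the first entry $\sigma$.
- The channel event $g_{ij}(d)$ erases the $d$th entry, provided that it belongs to a given set $\Sigma_{L,ij}$. The channel is *lossless* if this set is empty.
- A $tick$ increases all ages by one. It is possible only if no age would exceed its bound.

The communication automaton $\tilde G$ is the plant combined with these queues. Its strings are called *runs*. The map $\psi$ erases channel events, and $\mathcal L(\tilde H)$ is the set of runs $\mu$ with $\psi(\mu)\in\mathcal L(H)$.

The *view* $\psi^{f_i}(\mu)$ of supervisor $i$ keeps the events in $\tilde\Sigma_{o,i}$, replaces each $f_{ji}(\sigma)$ by $\sigma$, and erases everything else. The letters of a view that come from deliveries are called *receptions*.

A supervisor $S_i$ is an arbitrary function from views to subsets of $\tilde\Sigma_i$. It *permits* a run $\mu$ if $\sigma\in S_i(\psi^{f_i}(\nu))$ for every prefix $\nu\sigma$ of $\mu$ with $\sigma\in\tilde\Sigma_{c,i}$. For $\gamma=[S_1,\ldots,S_n]$, the closed loop $\mathcal L(\tilde G,\gamma)$ consists of the runs permitted by every $S_i$.

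We also specify a nonempty set $P$ of supervisors that may pre-empt the clock. The model of [4] is the case $P=\{1,\ldots,n\}$.

**Definition 1.** For a view $v$ of supervisor $i$, the set $R_i(v)$ of *required* events consists of $\tilde\Sigma_i\setminus\tilde\Sigma_{c,i}$, together with $tick$ in either of the following cases:

1. $i\notin P$;
2. some $\mu\in\mathcal L(\tilde H)$ has view $v$, satisfies $\mu\,tick\in\mathcal L(\tilde G)$, and has no extension $\mu\sigma\in\mathcal L(\tilde H)$ with $\sigma\in\Sigma_{for}$.

We call $\gamma$ *admissible* if $R_i(v)\subseteq S_i(v)$ for all $i$ and $v$.

## III. Modeling the Plant-Level Control Problem

### A. Problem formulation

The problem of [4] requires $\mathcal L(\tilde G,\gamma)=\mathcal L(\tilde H)$. We call this the *network-level* requirement, and we weaken it as follows.

**Problem 1** (plant-level control). Given $G$, $H$, the event sets, $P$, and the channels, decide whether there is an admissible $\gamma$ such that

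$$\psi(\mathcal L(\tilde G,\gamma))=\mathcal L(H).\tag{1}$$

**Remark 1.** Marking in $\tilde G$ depends only on the plant state. Hence, if $\mathcal L_m(H)=\mathcal L(H)\cap\mathcal L_m(G)$, then (1) also gives equality of the marked plant languages. It does not imply that every individual run can be continued to a marked state. That stronger requirement is not part of Problem 1.

### B. Two general properties

Once the plant string is fixed, the views of different supervisors can be chosen independently.

**Proposition 1.** Let $\mu_1,\ldots,\mu_n$ be runs with the same plant string $s$. There is a run $\mu$ with $\psi(\mu)=s$ such that, for each $i$, the runs $\mu$ and $\mu_i$ give supervisor $i$ the same view and leave the same contents and ages in its incoming channels.

*Proof.* See Appendix A.

**Proposition 2.** The unsolvable instances of Problem 1 are recursively enumerable. That is, Problem 1 belongs to $\Pi^0_1$.

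*Proof.* See Appendix A.

## IV. Distributed Plant-Level Supervisory Control

### A. Existence conditions

Consider the following assumptions.

- **(A1)** $\tilde\Sigma_{c,i}\subseteq\tilde\Sigma_{o,i}$ for every $i$.
- **(A2)** Either $|P|=1$, or $\mathcal L(H)\,tick\cap\mathcal L(G)\subseteq\mathcal L(H)$.

Supervisor $i$ *owns* the events in $\Sigma_i$, and it also owns $tick$ if $P=\{i\}$. Under (A2), every event that can lead out of $\mathcal L(H)$ has an owner, and no other supervisor may disable it.

Let $V_i=\psi^{f_i}(\mathcal L(\tilde H))$. Let $B_i(v)$ be the set of events $\sigma$ owned by $i$ such that $\mu\sigma\in\mathcal L(\tilde G)\setminus\mathcal L(\tilde H)$ for some $\mu\in\mathcal L(\tilde H)$ with view $v$.

**Definition 2.** The set $Z_i$ of *losing views* is the least subset of $V_i$ that contains $v\in V_i$ whenever

1. $B_i(v)\cap R_i(v)\neq\emptyset$, or
2. $ve\in Z_i$ for some $e$ that is a reception or belongs to $R_i(v)$.

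Define admissible supervisors $\gamma^*=[S_1^*,\ldots,S_n^*]$ by

$$S_i^*(v)=R_i(v)\cup\{\sigma\in\tilde\Sigma_i:\ \sigma\notin B_i(v),\ v\sigma\notin Z_i\}.\tag{2}$$

**Theorem 1.** Under (A1) and (A2), Problem 1 is solvable if and only if, for every $i$,

1. $\varepsilon\notin Z_i$; and
2. every $s\in\mathcal L(H)$ is the plant string of some run permitted by $S_i^*$.

In that case $\gamma^*$ is a finite-state solution, and $\mathcal L(\tilde G,\gamma)\subseteq\mathcal L(\tilde G,\gamma^*)$ for every solution $\gamma$.

*Proof.* See Appendix B.

Each supervisor can therefore be tested separately. Condition 2 says that every legal string has some view for which every explanation is safe. This alternation of quantifiers determines the complexity.

**Theorem 2.** Under (A1) and (A2), and with $\tilde G$ given explicitly in the input, Problem 1 is EXPSPACE-complete. Hardness holds for $n=2$, one lossless channel with delay bound $1$, $\Sigma_{for}=\emptyset$, and $\tilde\Sigma_{o,i}=\tilde\Sigma_i$ for both $i$.

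*Proof.* See Appendices C and D.

### B. Undecidability without either assumption

If a controllable event is unobservable, the supervisor may be unable to offer two legal choices in the same run. It must then distribute the choices over the possible arrival times. Plant strings with similar timings compete for the same arrival times, and this competition can encode a computation.

**Theorem 3.** Fix any $N\ge1$. Problem 1 is $\Pi^0_1$-complete, and hence undecidable, on instances with $n=2$ that satisfy (A2) and the following restrictions:

1. the only channel is $\mathbf{CH}_{12}$, which is lossless and has delay bound $N$;
2. all events in $\Sigma_1$ are uncontrollable, observable, and communicated;
3. $\Sigma_2$ consists of one event, which is controllable and unobservable;
4. $\Sigma_{for}=\emptyset$.

*Proof.* See Appendices C and E.

If two supervisors may pre-empt the clock, they must instead divide the responsibility for doing so.

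**Theorem 4.** Fix any $N\ge1$. Problem 1 is $\Pi^0_1$-complete on instances with $n=2$, $P=\{1,2\}$, lossless channels in both directions with delay bound $N$, and $\tilde\Sigma_{o,i}=\tilde\Sigma_i$ for both $i$. These instances satisfy (A1).

*Proof.* See Appendices C and F.

**Remark 2.** In both reductions all states are marked. Whenever an instance is solvable, we construct a solution under which every run can be extended to a further $tick$. Undecidability therefore persists if the closed loop must also be nonblocking and must never stop the clock.

### C. Application

A sensor $G_1$ reports a part by an uncontrollable event $\alpha$. The part comes in slot $0$, $3$, or $6$, or does not come. The report is sent over a lossless channel with bound $N\ge1$.

A glue gun $G_2$ has a controllable event $c$, which can occur at most once per slot. The specification allows at most one shot, three to five slots after the part comes. No event is enforceable. The solvable cases are as follows.

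| | Network level | Plant level |
|---|---|---|
| $c$ observable | $N\le2$ | $N\le4$ |
| $c$ unobservable | none | $N=2$ |

Suppose first that $c$ is observable. For $N\le2$, every delivery identifies the slot of the part in time. For $N\ge3$, a report may still be pending when a shot is legal, so the network-level requirement fails.

For $N=3,4$, deliveries in slots $0$, $5$, and $8$ still identify the three cases, which suffices for (1). For $N\ge5$, consider a part in slot $3$ and a shot in slot $6$. Every view at that moment is also consistent with a part in slot $0$ or $6$, so the shot cannot be enabled.

Now suppose that $c$ is unobservable. It can be enabled in only one slot of each run, so the network-level requirement fails. For $N=2$, enabling $c$ exactly three slots after the delivery achieves (1).

For $N=1$, each part has only two delivery slots, while three are needed. For $N\ge3$, a part in slot $3$ can be identified only by deliveries in slots $4$ and $5$, if at all. Thus making the channel faster, as well as making it slower, can destroy solvability.

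## V. Conclusion

We have studied exact achievement of the plant language in the networked model of [4]. When controllable events are locally observable and pre-emption is unnecessary or assigned to one supervisor, the problem splits into local tests and is EXPSPACE-complete in the size of the communication automaton. Dropping either assumption makes it undecidable, already for two subsystems and a delay bound of one tick.

We have not determined whether the undecidable cases remain so for finite-state supervisors. Nor have we determined whether the decidable case remains so when every run must be extendable to a marked state.

## Appendix

### A. Proofs of Propositions 1 and 2

*Proposition 1.* Consider the gaps before, between, and after the events of $s$. Fill each gap as follows: for $i=1,\ldots,n$ in turn, insert the events of the channels into $i$ that $\mu_i$ has in that gap, in their original order.

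A channel event reads and changes only its own queue. The restriction on $tick$ is a conjunction of conditions on the individual queues. Hence the resulting string is a run, and the queues into $i$ evolve as in $\mu_i$. The deliveries to $i$ keep their order relative to each other and to the plant events, so the view of $i$ is also the same. ∎

*Proposition 2.* Since every cycle of $G$ contains $tick$, only finitely many runs have at most $k$ ticks. Call an assignment of commands to the views of these runs *$k$-good* if it is admissible at these views and satisfies (1) on plant strings with at most $k$ ticks.

Every supervisor observes $tick$, so these conditions involve no longer runs. The $k$-good assignments therefore form a computable finite set. Every $(k+1)$-good assignment restricts to a $k$-good one. By König's lemma, a solution exists if and only if a $k$-good assignment exists for every $k$. ∎

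### B. Proof of Theorem 1

By (A1), whether $S_i$ permits a run depends only on the view of $i$. We may thus speak of permitted views.

The sets $R_i(v)$ and $B_i(v)$ depend only on the set of states reached by runs in $\mathcal L(\tilde H)$ with view $v$. This set is the state of the usual observer. Membership in $Z_i$ is obtained by backward reachability in that observer. Hence $S_i^*$ is finite-state.

**(IF)** No view in $V_i$ permitted by $S_i^*$ is losing. We show this by induction, starting from $\varepsilon\notin Z_i$. Let $v\notin Z_i$, and let $ve\in V_i$ be permitted. If $e$ is a reception or $e\in R_i(v)$, then $ve\notin Z_i$ by Definition 2. Otherwise $e$ is controllable, and $ve\notin Z_i$ by (2).

Let $\mu\in\mathcal L(\tilde G,\gamma^*)\cap\mathcal L(\tilde H)$ and $\mu\sigma\in\mathcal L(\tilde G)\setminus\mathcal L(\tilde H)$. Then $\sigma$ is a plant event, and by (A2) it has an owner $i$. For $v=\psi^{f_i}(\mu)$ we have $\sigma\in B_i(v)$. Since $v\notin Z_i$, we have $\sigma\notin R_i(v)$, so $S_i^*$ disables $\sigma$. Therefore $\mathcal L(\tilde G,\gamma^*)\subseteq\mathcal L(\tilde H)$.

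Conversely, let $s\in\mathcal L(H)$. Condition 2 gives, for each $i$, a run over $s$ permitted by $S_i^*$. Proposition 1 combines these into one run permitted by all supervisors. This proves (1).

**(ONLY IF)** Let $\gamma$ be a solution. We claim that

$$S_i(v)\cap B_i(v)=\emptyset\quad\text{for every }v\in V_i\text{ permitted by }S_i.\tag{3}$$

Suppose that $\sigma$ belongs to this intersection. Choose $\lambda\in\mathcal L(\tilde H)$ with view $v$ such that $\lambda\sigma\in\mathcal L(\tilde G)\setminus\mathcal L(\tilde H)$. By (1), some $\lambda'\in\mathcal L(\tilde G,\gamma)$ has the same plant string as $\lambda$. Deliveries cannot be disabled, so we may assume that $\lambda'$ leaves all queues empty.

Apply Proposition 1 with $\lambda$ for supervisor $i$ and $\lambda'$ for all others. The resulting run $\mu$ is permitted by every supervisor. Its queues into $i$ are those of $\lambda$, and its other queues are empty. Thus $\mu\sigma$ is a run, even if $\sigma=tick$. The owner $i$ enables $\sigma$, and no other supervisor may disable it. Hence the closed loop generates an illegal string. This contradiction proves (3).

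It follows that no view permitted by $S_i$ is losing. Indeed, rule 1 of Definition 2 cannot apply to a permitted view, by (3) and admissibility. In rule 2, if $v$ is permitted then so is $ve$. Induction on the construction of $Z_i$ gives the assertion. In particular, $\varepsilon\notin Z_i$.

Together with (2) and (3), this shows that $S_i^*$ permits every view in $V_i$ that $S_i$ permits. Therefore $\mathcal L(\tilde G,\gamma)\subseteq\mathcal L(\tilde G,\gamma^*)$, and condition 2 follows from (1). ∎

### C. Encoding computations

In the plants constructed below, all states are marked and $tick$ is active at every state. If a subsystem lets the last possible slot for a scheduled event pass, it executes no further scheduled events. Each slot contains a bounded number of events. The standing assumptions of Section II therefore hold.

Let $M$ be a deterministic Turing machine with a one-way infinite tape, and let $w$ be an input. Assume that its initial state is not accepting and that it never moves off the left end. We use the standard encoding of computations by words.

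The alphabet $\Lambda$ consists of the tape symbols, the pairs (state, symbol), and a separator $\#$. All pairs with the accepting state are merged into one letter $F$. A function $\varphi:\Lambda^3\to\Lambda$ gives the next content of a cell from the contents of that cell and its two neighbors. It returns $\#$ exactly when the middle letter is $\#$. A head that moves onto $\#$ disappears.

Let $U$ be the regular set of words $u=u_0\cdots u_m$ that consist, in order, of $\#$, the initial configuration, one or more blanks, $\#$, any word without $F$, and $F$. No word of $U$ is a proper prefix of another. Let $d(u)$ be the position of the second $\#$, and put $u_{-1}=u_{m+1}=\#$. Call $u$ *valid* if

$$u_{i+d(u)}=\varphi(u_{i-1},u_i,u_{i+1})\qquad(0\le i\le m-d(u)).\tag{4}$$

A valid word lists successive configurations up to the first $F$. Thus, if a valid word exists, $M$ accepts $w$. Conversely, if $M$ accepts $w$ within $\ell$ cells, including the input, there is a valid word with $d(u)=d$ for every $d\ge\ell+2$.

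Let $U_3=\{u\in U:d(u)\equiv0\pmod 3\}$. Whether $U_3$ contains no valid word is a $\Pi^0_1$-complete question about $(M,w)$.

For $u\in U_3$, define a graph $\Gamma(u)$. Its nodes are the following pairs $(i,j)\in\{0,\ldots,m+1\}^2$:

- *type 0:* all pairs with $j-i\equiv0\pmod3$;
- *type 1:* the pairs with $j-i\equiv1\pmod3$, $i\le m$, $j\ge1$, and $u_{j-1}=\varphi(u_{i-1},u_i,u_{i+1})$.

Two nodes are adjacent if they agree in one coordinate and differ by one in the other. The *source* is $(0,d(u))$. A *sink* is a node of type 0 with $j=m+1$. The source is not a sink.

**Lemma 1.** The components of $\Gamma(u)$ are paths, possibly single nodes, along which the types alternate. The source and the sinks are ends of their paths, and each path contains at most one sink. The path of the source contains a sink if and only if $u$ is valid.

*Proof.* The only possible neighbors of a type-0 node $(i,j)$ are $(i-1,j)$ and $(i,j+1)$. The neighbors of a type-1 node $(i,j)$ are $(i,j-1)$ and $(i+1,j)$. Each component is thus a staircase

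$$(i,j),\ (i,j+1),\ (i+1,j+1),\ \ldots$$

beginning with a node of type 0. The source has no predecessor, and a sink has no successor. The staircase from the source reaches a sink exactly when $(i,i+d(u)+1)$ is a node for all $0\le i\le m-d(u)$. This is (4). ∎

### D. Proof of Theorem 2

*Upper bound.* Let $\tilde G$ have $q$ states. The observer in Appendix B has at most $2^q$ states, so condition 1 can be tested in exponential time. Take the product of this observer with $\tilde H$, remove the transitions disabled by $S_i^*$, and erase the channel labels. The result is a nondeterministic finite automaton (NFA) with at most $q2^q$ states. Condition 2 states that its language contains $\mathcal L(H)$. This can be tested in space polynomial in its size.

*Lower bound.* We use the following problem:

> $(\ast)$ Given an NFA $W$ over $\Lambda\times\{0,1\}$, does every $x\in\Lambda^*$ have some $y\in\{0,1\}^{|x|}$ such that $W$ rejects $(x,y)$?

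This is a form of the universal projection problem, shown to be EXPSPACE-complete in [16]. We include a hardness proof for the form needed here.

Let $M$ use at most $2^k-2$ cells on $w$, where $k$ is polynomial in $|w|$. Call $x$ *well formed* if it is obtained from some $u\in U$ by repeating every letter $k+1$ times. A word $y$ then assigns one mark bit and a $k$-bit number to each position of $u$.

Call $y$ an *error certificate* if the marked positions form an interval $[i,i']$, their numbers are $0,1,\ldots,i'-i$, and one of the following holds:

- (a) $i<i'$ and $u_i=u_{i'}=\#$;
- (b) $i'-i=2^k-1$, $i'<m$, and $u_{i'+1}\ne\varphi(u_{i-1},u_i,u_{i+1})$.

If there is no certificate of kind (a), then $d(u)\ge2^k$. If there is also none of kind (b), then $u_{2^k}=\#$, so $d(u)=2^k$ and (4) holds. Conversely, a valid word with $d(u)=2^k$ has no certificate.

An NFA $W$ of polynomial size accepts $(x,y)$ exactly when $x$ is well formed and $y$ is not a certificate. It detects an incorrect increment by guessing a bit, computing its required next value, and comparing it with the bit $k+1$ positions later. All other conditions are checked deterministically. Thus $(\ast)$ holds exactly when $M$ does not accept $w$, and $(\ast)$ is EXPSPACE-hard.

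Given $W$, construct $G_1$ with uncontrollable events only. An uncommunicated event in slot $0$ selects one of two modes.

- In *plain mode*, $G_1$ emits an arbitrary word $x$, with $x_l$ in slot $3l+1$ for $l=0,1,\ldots$. It emits an end marker in slot $3|x|+1$.
- In *decoy mode*, $G_1$ follows a path of $W$ labeled $(x,y)$, selecting transitions by uncommunicated events. It emits $x_l$ in slot $3l+2y_l$. It can emit the end marker in slot $3|x|+1$ only if the path is accepting.

The letters and the end marker are sent over $\mathbf{CH}_{12}$ with bound $1$. Subsystem $G_2$ can execute an observable controllable event $c$ once, at any time. This event is legal exactly after the end marker in plain mode, and all strings without $c$ are legal. Take $\Sigma_{for}=\emptyset$. Then (A1) and (A2) hold, and every run without $c$ is in the closed loop of every admissible $\gamma$. The queue holds at most two entries, so $\tilde G$ has polynomial size.

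In a plain run that has emitted the end marker, $x_l$ was delivered in slot $3l+1+y_l$ for some binary word $y$. Every $y$ is possible. A decoy run can have these delivery slots exactly when it uses the same $y$.

If $W$ accepts $(x,y)$ for all $y$, every view of supervisor 2 in a completed plain run on $x$ is also its view in a decoy run. Then $c$ cannot be enabled after $x$, and (1) fails.

If $(\ast)$ holds, let $S_2$ enable $c$ after receiving the end marker, provided that the delivery slots encode a pair rejected by $W$. This is safe. Every legal string is obtained by choosing a rejected $y$ and delivering the end marker immediately. Hence the instance is solvable exactly when $(\ast)$ holds. ∎

### E. Proof of Theorem 3

By Proposition 2, it suffices to construct an instance that is solvable exactly when $U_3$ contains no valid word.

*Patterns.* Fix $u=u_0\cdots u_m\in U_3$. A *pattern* is a sequence $z=(z^0,\ldots,z^m)$ of nonzero vectors in $\{0,1,2\}^4$. Patterns are ordered coordinatewise. The timed word $(u,z)$ emits each letter $u_k$ four times, in the slots

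$$12k+3r+z^k_r,\qquad r=0,1,2,3.$$

Identify a node $(i,j)$ of $\Gamma(u)$ with the pattern in which $z^k$ is the unit vector of index $\mathbf 1_{k<i}+2\cdot\mathbf 1_{k<j}$. Identify an edge with the coordinatewise maximum of its two ends. Adjacent nodes differ in exactly one vector $z^k$. Consequently:

> (P) No pattern lies strictly below a node. The patterns strictly below an edge are its two ends.

We use four *colors*, $0$, $1$, $a=2$, and $b=3$. For a node $x$, put

$$D(x)=\begin{cases}\{a\}&\text{if $x$ is the source, a sink, or isolated},\\ \{a,b\}&\text{if $x$ is any other end of a path},\\ \{a,b,\operatorname{type}(x)\}&\text{if $x$ has two neighbors}.\end{cases}$$

For all other patterns put $D(z)=\emptyset$.

A finite automaton reading $(u,z)$ can decide whether $z$ is a node or an edge, and can compute $D(z)$. Besides the shape of $z$, it needs only $i$ and $j$ modulo $3$, the letters within distance two of these positions, and whether each position equals $0$, $d(u)$, or $m+1$.

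*The instance.* Subsystem $G_1$ emits any timed word $(u,z)$ such that $u\in U_3$ and **$z$ is not an edge**. By the convention of Appendix C, it may also stop early. Put $T=12(m+1)+N$. All messages of a completed word are delivered before slot $T$.

Subsystem $G_2$ has initial state $0$ and transitions

$$0\xrightarrow{c}1\xrightarrow{tick}2\xrightarrow{c}3,$$

with $tick$ loops at $0$, $2$, and $3$. The event $c$ is controllable and unobservable.

A second $c$ is illegal. The first $c$ is legal exactly when $G_1$ has completed some $(u,z)$ and the current slot is $T+r$ with $r\in D(z)$. The state of $G_1$ can record whether this condition holds. Thus $H$ is obtained by deleting the states in which $G_2$ is at $3$, or is at $1$ while the condition fails.

The remaining data are as in the theorem. A $tick$ never leads out of $\mathcal L(H)$, so (A2) holds. Since $\Sigma_{for}=\emptyset$, admissible supervisors never disable a possible $tick$ after a legal run. In particular, every run without $c$ is in the closed loop.

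*Delivery vectors.* When all messages of $u$ have been delivered, let $12k+3r+y^k_r$ be their delivery slots, which are nondecreasing in sending order. Such a vector $y$ can result from a pattern $z$ exactly when $z\le y\le z+N$ coordinatewise. We then say that $y$ *fits* $z$. Since $N\ge1$, an edge, regarded as a delivery vector, fits both of its ends.

**A solution excludes valid words.** Let $\gamma$ be a solution, and fix $u$. From slot $T$ onward, the view of supervisor 2 is determined by $y$ and the current slot. Let $C(y)$ be the set of colors $r$ for which it enables $c$ in slot $T+r$.

If $y$ fits a pattern $z$ that is not an edge, then

$$|C(y)|\le1,\qquad C(y)\subseteq D(z).\tag{5}$$

The first inequality holds because $c$ is unobservable: enabling it in two slots would allow two occurrences. The inclusion follows from the legality of the first occurrence. Since every legal string must be generated, every node $x$ also satisfies

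$$D(x)=\bigcup_{y\text{ fits }x}C(y).\tag{6}$$

Suppose that $y$ fits a node $x$ and $C(y)\ne\emptyset$. Let $z=\min(y,2)$ coordinatewise. Then $x\le z\le y\le x+N\le z+N$, so $z$ is a pattern and $y$ fits $z$. If $z$ is not an edge, (5) shows that $z$ is a node. In either case all entries of $z$ are at most $1$, so $y=z$. By (P), $y$ is $x$ itself or an edge at $x$.

Now let $x$ have two neighbors. By (5) and (6), its three colors are supplied by $x$ and its two edges, one color each. Neither edge can supply $\operatorname{type}(x)$, because that edge also fits a neighbor $x'$, and $\operatorname{type}(x)\notin D(x')$. Hence one edge has color $a$ and the other has color $b$.

If $u$ were valid, Lemma 1 would give a path from the source to a sink with a positive even number of edges. Its edge colors alternate, so the first and last differ. By (5), however, both must be $a$. This is a contradiction.

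**Without valid words there is a solution.** By Lemma 1, each path of each $\Gamma(u)$ contains at most one node that is the source or a sink. Color the edges of the path alternately $a$ and $b$, giving color $a$ to the edge at such a node, if there is one. The color of each edge then belongs to $D(x)$ for both of its ends $x$. At each node $x$, at most one member of $D(x)$ is missing from the incident edges. Assign that color, if any, to $x$.

Both supervisors always enable $tick$. Supervisor 2 enables $c$ exactly when it has received all messages of some $u\in U_3$, the delivery vector is a node or an edge with some color $r$, and the current slot is $T+r$.

In this situation $G_1$ has completed $u$, with a pattern $z\le y$ that is not an edge. By (P), $z$ is the node $y$ or an end of the edge $y$. Thus $r\in D(z)$. Moreover, $c$ is enabled in only one slot of the run, so it occurs at most once. The closed loop is safe.

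Finally, every color in $D(x)$ is carried by $x$ or by an incident edge, and these delivery vectors fit $x$. Every legal string containing $c$ is therefore generated. So are all strings without $c$, which proves (1). ∎

### F. Proof of Theorem 4

We again construct an instance that is solvable exactly when $U_3$ contains no valid word. This time each subsystem holds one coordinate of a node.

*The instance.* Divide the slots after slot $0$ into blocks of length $4N+4$, numbered from $0$. The first half of each block belongs to $G_1$, and the second half to $G_2$. Subsystem $G_r$ has its own copy of $\Lambda$ and can do three things independently.

1. It may execute a *flag* $\rho_r$ once, in slot $0$.
2. It may execute an *alarm* $e_r$ once, at any time.
3. It emits a prefix of a word $u\in U_3$, with $u_k$ in its half of block $k$. The timing encodes a *position* $\pi_r\in\{0,\frac12,1,\ldots,m+1\}$. The offset of $u_k$ from the start of the half-block is $N+1$ if $k+1\le\pi_r$, is $N$ if $\pi_r=k+\frac12$, and is $0$ if $\pi_r\le k$.

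These behaviors form a regular language. All events are locally observable. Letters and alarms are communicated, and flags are not. The alarms are the only enforceable events. The controllable events are $tick$ and the letters of $G_2$.

When both subsystems have emitted the same complete word $u$, let $T$ be the first slot after block $m$. The situation is *critical* if all of the following hold:

- $(\pi_1,\pi_2)$ is a node of $\Gamma(u)$;
- if this node is the source, then $\rho_1$ has occurred;
- if this node is a sink, then $\rho_2$ has occurred.

Two things are illegal. First, $G_2$ must not emit a letter unless $G_1$ has emitted the same letter in that block. Second, in a critical situation, slot $T$ must not end unless some alarm has occurred.

Both requirements can be expressed by deleting states of $G_1\|G_2$. Each subsystem records the phase and letter of the current block, its flag and alarm, and the number of slots since its final block, counted up to a constant. It also records whether its position is an integer and, if so, its residue modulo $3$, the adjacent letters, and whether it equals $0$, $d(u)$, or $m+1$. These data determine whether the situation is critical.

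*Decoding positions.* Letters sent with offsets $0$, $N$, and $N+1$ are delivered with offsets in

$$[0,N],\qquad[N,2N],\qquad[N+1,2N+1],\tag{7}$$

respectively. Every letter therefore arrives in its own half-block. Define the *decoded position* as the number of letters delivered with offset greater than $N$. An integer position is always decoded correctly. The position $k+\frac12$ is decoded as $k$ or $k+1$, and in a run without alarms either result is possible.

**A solution excludes valid words.** Let $\gamma$ be a solution, and suppose that $u$ is valid. Let $s(\pi_1,\pi_2)$ be the plant string that starts with $\rho_1\rho_2$, has both subsystems emit $u$ at the given positions, contains no alarm, and ends with the $tick$ closing slot $T$. It is illegal exactly when $(\pi_1,\pi_2)$ is a node.

Say that $S_r$ *blocks* $(\pi_1,\pi_2)$ if it permits no run over this string. Permission depends only on the view, by (A1). By Proposition 1, the string is therefore generated exactly when neither supervisor blocks it. Thus every node is blocked by at least one supervisor, and no other pair is blocked.

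The middle interval in (7) is contained in the union of the other two. Hence every view of supervisor 1 over $s(i,j+\frac12)$ is also a view over $s(i,j)$ or $s(i,j+1)$. Since $(i,j+\frac12)$ is not blocked, we obtain the first of the following statements. The second is symmetric.

- (i) $S_1$ does not block both $(i,j)$ and $(i,j+1)$.
- (ii) $S_2$ does not block both $(i,j)$ and $(i+1,j)$.

Erasing $\rho_1$ from the string of the source makes it legal and does not change the possible views of supervisor 2. Therefore $S_2$ does not block the source, and $S_1$ does. In the same way, erasing $\rho_2$ shows that $S_1$ blocks no sink.

Follow the path from the source to its sink. Suppose that $S_1$ blocks a type-0 node $(i,j)$ on this path other than the sink. By (i), the next node $(i,j+1)$ is blocked by $S_2$. By (ii), the node $(i+1,j+1)$ is blocked by $S_1$. By induction, $S_1$ blocks the sink. This is a contradiction.

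**Without valid words there is a solution.** In each $\Gamma(u)$, assign the type-0 nodes on the path of the source to supervisor 1, and its type-1 nodes to supervisor 2. Use the opposite assignment on all other paths. Adjacent nodes are assigned to different supervisors. The source is assigned to supervisor 1, and by Lemma 1 every sink is assigned to supervisor 2.

In each block, $S_2$ enables exactly the letter that it has received in that block, if any. By (7), this allows precisely the legal letters, whatever the delays.

Supervisor $r$ disables $tick$ exactly when all of the following hold:

1. its subsystem has emitted a complete word $u$, it has received the same word, and the current slot is $T$;
2. its own position and the decoded position of the other subsystem form a node assigned to $r$;
3. if that node is the source or a sink, its own flag has occurred;
4. it has neither observed nor received an alarm.

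These supervisors are admissible, because by condition 4 the legal enforceable event $e_r$ is available whenever $S_r$ disables $tick$. In a critical situation both positions are decoded correctly. The assigned supervisor then disables $tick$ until it learns of an alarm. Hence the closed loop is safe.

Let $s$ be a legal string. The only event of $s$ that might be disabled is the $tick$ closing slot $T$, after both subsystems have completed $u$. If an alarm precedes that $tick$, deliver all messages immediately, so that both supervisors enable it. Otherwise the situation is not critical, and there are two cases.

*Case 1: both positions are integers.* They are decoded correctly. Either they do not form a node, or the required flag is missing. Neither supervisor disables $tick$.

*Case 2: some position is not an integer.* A supervisor whose own position is not an integer does not disable $tick$. If the other supervisor has an integer position, the two possible decodings give it two neighboring pairs. At most one of them is a node assigned to it. Choose the delivery that gives a pair not assigned to it.

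In each case some run over $s$ belongs to the closed loop, which proves (1). Together with Proposition 2, this completes the proof. ∎
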